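\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\qmin}{q_{\min}}

\begin{document}

\title{The Price of Device Self-Selection in Federated Learning over Arbitrary Multiple-Access Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over a wireless network needs a rule for choosing the devices that upload in each round. Letting every device decide from its own channel avoids collecting channel states from the whole population, and it loses nothing under time division. When devices transmit together, however, the cost of selecting one of them depends on the channels of the others. In this paper, we determine how much self-selection loses on a general uplink. We assume only that fading is independent across devices and that silencing a device does not hurt the rest. Given any centralized scheduler that serves every device with probability at least $q$, we construct a scheme in which devices volunteer using their own channel and a public random signal. The aggregator hears only the volunteers and admits each with probability at least one half. The scheme spends no more airtime or energy on average, and it reduces each device's participation by a factor $\mathcal{O}(\log(2/q))$, whatever the number of devices and the physical layer. We prove that this order is optimal. If no round may be lengthened, the optimal loss in total participation is instead $\Theta(\log^2(1/q)/\log\log(1/q))$ as $q\to0$. Without the public signal, the loss can be polynomial in the number of devices.
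\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that stays with its owners \cite{mcmahan}. An aggregator sends out the current model, some of the devices compute updates, and the updates return over the uplink. In a wireless network the uplink fades and can carry only a few updates at a time, so the choice of devices largely decides how long training takes.

A scheduler that knows every channel can choose well, but that knowledge is expensive when thousands of devices must report so that a few dozen can upload. Perazzone, Wang, Ji, and Chan \cite{perazzone} gave an alternative. They bounded the convergence of FL in terms of the selection probabilities and optimized this bound together with the communication time. In their solution each device inspects its own channel, tosses its own coin, and tells the aggregator if it is to take part.

Their solution separates across devices because the uplink uses time-division multiple access (TDMA), where upload times add. As future work they proposed multiple-access schemes in which a round ends with its slowest device. Separability fails there, as it does with shared bandwidth, successive interference cancellation, and receive beamforming. On such uplinks a central scheduler can search exponentially many groups for one whose channels happen to fit together, and no device can tell that it belongs to that group. This raises a basic question: \emph{how much does self-selection lose once the uplink is not TDMA?}

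In this paper, we answer the question for all such uplinks at once. Devices volunteer on the basis of their own channel and a public random \emph{beacon} that carries no information about current channels. The aggregator learns the states of the volunteers only, and it may turn down at most a fraction $\eta\le1/2$ of each device's requests. There are therefore at most two channel reports per upload on average. Our contributions are the following:
\begin{enumerate}
\item We convert any centralized scheduler with selection probabilities at least $q$ into a volunteer scheme. Mean airtime and energy do not increase, and every device keeps a fraction $\Omega(1/\log(2/q))$ of its participation. The same factor bounds the loss in guaranteed training time.
\item We prove a matching lower bound that holds for every beacon and every admission rule.
\item For rounds with a hard deadline, we show that the worst-case loss in total participation is $\Theta(\log^2(1/q)/\log\log(1/q))$.
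\item We show that a single steerable receive beam already forces a loss of $\Omega(\log N/\log\log N)$ with $N$ devices. In the slowest-device model, omitting the beacon can cost a factor $\Omega(\sqrt N)$.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:conv} relates participation to training time. The scheduling policies are in Section~\ref{sec:policy} and the lower bounds are in Section~\ref{sec:limits}.

\section{Related Works}\label{sec:related}
Channel-aware selection for FL is usually carried out at the aggregator. Examples are the deadline-based rule of \cite{nishio}, the joint scheduling and bandwidth allocation of \cite{shi}, and the probabilistic scheduling of \cite{zhang}. The journal version \cite{perazzone2} of \cite{perazzone} keeps TDMA and gives all current channel states to the aggregator. These works do not bound the gap between local and central decisions.

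That gap has been studied for particular physical layers. Channel-aware random access retains a constant fraction of the centralized throughput on a collision channel \cite{qin}. Threshold feedback retains most of the multiuser diversity gain when one user is served at a time \cite{gesbert}, and random beams achieve the optimal throughput scaling of a multi-antenna broadcast channel \cite{sharif}. Closest to our model, Neely \cite{neely} characterized optimal distributed policies with shared randomness and gave a drift-plus-penalty algorithm that approaches them. We compare such policies with the centralized optimum. To our knowledge, no polylogarithmic bound was known that holds for every physical layer.

In combinatorial optimization, contention resolution schemes \cite{chekuri} and stochastic sparsifiers \cite{dughmi} also trim an independently drawn set to a feasible one. Their guarantees rely on structure such as matroid or matching constraints. For arbitrary downward-closed constraints, Rubinstein \cite{rubinstein} proved a polylogarithmic prophet inequality. There a single decision maker sees every element in turn, whereas our volunteers decide simultaneously.

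Our proofs borrow several ideas. A centralized schedule is a \emph{spread} random set in the sense of \cite{alweiss,frankston}. Those works place a spread set inside an independent random set, and we need a containment in the opposite direction. We obtain it from the principle that superposed independent point processes become Poisson \cite{grigelionis}, using a sequential coupling in the manner of Marton \cite{marton}. The deadline result uses the pinning argument of \cite{montanari,raghavendra}. Its converse samples an orthogonality graph over a finite field, as is done in Ramsey theory \cite{conlon}. The beam example is a balls-into-bins instance of a kind familiar from online selection \cite{babaioff}.

\section{Problem Formulation}\label{sec:model}
There are $N$ devices with possibly non-convex losses $f_n$, and the goal is to find a stationary point of
\begin{equation}
f(\x)=\frac1N\sum_{n=1}^N f_n(\x).
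\end{equation}
Device $n$ has a channel state $h_n$ with law $\pi_n$ on a finite set. The state may describe many antennas and subcarriers, and our bounds do not depend on the size of the set.

\begin{assumption}[Independent block fading]\label{as:fading}
The states are independent across devices and rounds, and constant within a round.
\end{assumption}

A \emph{link} is a pair $e=(n,h)$ with $\pi(e):=\pi_n(h)>0$. It is \emph{current} if $h_n=h$. The physical layer is any finite list of \emph{modes}. A mode $M$ has a set $S(M)$ of links belonging to distinct devices, a duration $\tau(M)\ge0$, and energy costs $P_n(M)\ge0$. Running it delivers one update over each of its links.

\begin{assumption}[Silence is harmless]\label{as:silence}
A mode $M$ can be run for any set of current links contained in $S(M)$, with all other devices silent, in time at most $\tau(M)$ and with costs at most $P_n(M)$.
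\end{assumption}

A mode may fix transmit powers, bandwidth shares, beamformers, and a decoding order. Its duration is the sum of the upload times under TDMA, and their maximum when devices use separate subbands. Peak power limits restrict the list of modes. The time-average power constraint of \cite{perazzone} is an upper bound on the mean of $P_n$.

A \emph{centralized scheduler} sees all states and picks a possibly random mode $M$ whose links are all current. We write
\[
p(e)=\Pr\{e\in S(M)\},\qquad q_n=\sum_h p(n,h),
\]
and we assume $\qmin:=\min_nq_n>0$. Time-varying schedulers, including queue-based ones, are covered by looking at a uniformly random round.

A \emph{volunteer scheduler} runs each round in three steps:
\begin{enumerate}
\item A public beacon $\theta$ is drawn independently of the states. A shared random seed is enough for this.
\item Each device tosses a private coin whose bias depends only on $n$, $h_n$, and $\theta$. On success it volunteers and reports $h_n$.
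\item Using $\theta$ and the reports, the aggregator chooses a list of modes and runs them one after another. The volunteers served by these modes are \emph{admitted}.
\end{enumerate}
We let $p'(e)$ and $q_n'$ denote the probabilities that link $e$ and device $n$ are admitted. The \emph{rejection rate} is at most $\eta$ if
\begin{equation}\label{eq:reject}
q_n'\ge(1-\eta)\Pr\{n\text{ volunteers}\}\quad\text{for all }n.
\end{equation}
We always require \eqref{eq:reject}, with $\eta=1/2$ unless stated otherwise. Without it, every device could report in every round. The \emph{airtime} of a round is the total duration of its modes.

\section{Convergence Analysis}\label{sec:conv}
We first recall why selection probabilities control training. Suppose that $f$ is $L$-smooth with $f(\x_0)-\inf f\le\Delta$, and that the stochastic gradients $\g_n$ are unbiased with $\E\|\g_n\|^2\le G^2$. Let $A_n^t$ indicate that device $n$ uploads in round $t$, and let
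\[
\x_{t+1}=\x_t-\frac{\gamma}{N}\sum_{n=1}^N\frac{A_n^t}{q_n}\g_n(\x_t),\qquad Q=\frac1N\sum_{n=1}^N\frac1{q_n}.
\]
Up to a constant, the next bound is \cite[Corollary~1]{perazzone} with one local step. We include the proof to show that the selections of different devices may be dependent.

\begin{proposition}
If $\E A_n^t=q_n$, and the vectors $(A_n^t)_n$ are independent across rounds and of the gradient noise, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\x_t)\|^2\le\frac{\Delta}{\gamma T}+\frac{\gamma LG^2Q}{2}.
\]
\end{proposition}
\begin{proof}
The aggregated gradient is unbiased, and its second moment is at most $G^2Q$ by Jensen's inequality. Smoothness gives
\[
\E f(\x_{t+1})\le\E f(\x_t)-\gamma\E\|\nabla f(\x_t)\|^2+\gamma^2LG^2Q/2.
\]
Summing over $t$ proves the claim.
\end{proof}

With the best $\gamma$, the bound reaches $\epsilon^2$ after $2L\Delta G^2Q/\epsilon^4$ rounds. Suppose each round has a fixed overhead $\tau_0>0$ and mean airtime $\bar\tau$. The guaranteed training time is then proportional to
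\begin{equation}
\mathcal{C}=Q\,(\tau_0+\bar\tau),
\end{equation}
which we call the \emph{training cost}. For a volunteer scheduler, it is computed from the $q_n'$ and denoted $\mathcal{C}'$.

\section{Self-Selection Scheduling Policy}\label{sec:policy}
\subsection{Rounds of Variable Length}
Fix a centralized scheduler. Its selections can be strongly dependent, so independent volunteers need not fit into one of its modes. However, the union of several independent copies of $S(M)$ is closer to an independent set of links. We let the beacon choose the number of copies. Devices volunteer at the rate which that many copies can absorb, and the aggregator builds the copies around the volunteers.

Fix $\rho\in(0,1]$ and $\eta\in(0,1/2]$, and set
\[
\lambda=\lceil8\ln(2/\eta)\rceil,\qquad J=\lceil\log_2(6/\rho)\rceil.
\]
Let $E_\rho$ be the set of links with $p(e)\ge\rho\pi(e)$. For an ordering $e_1,\ldots,e_m$ of $E_\rho$, let $Z_i$ indicate that $e_i\in S(M)$, and put
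\[
\mu_i=\mu_i(Z_{<i})=\Pr\{Z_i=1\mid Z_{<i}\}.
\]
For each integer $j\ge0$, define
\begin{equation}\label{eq:u}
u_j(e_i)=\max\bigl\{u\in[0,3\pi(e_i)]:\E\min(\mu_i,u)\ge2^{-j}u\bigr\}.
\end{equation}

The beacon announces an ordering, drawn from a fixed distribution. Independently, it announces the scale $j\in\{0,\ldots,J\}$ with probability $1/((J+1)\lambda2^j)$, or an idle round with the remaining probability. Algorithm~\ref{alg:main} describes a round that is not idle.

\begin{algorithm}[t]
\caption{Volunteering and admission}\label{alg:main}
\KwIn{ordering $e_1,\ldots,e_m$, scale $j$, $B=\lambda2^j$}
A device whose current link $e$ is in $E_\rho$ volunteers with probability $u_j(e)/(10\pi(e))$\;
$V_i\leftarrow1$ if $e_i$ was reported, and $0$ otherwise\;
\For{$i\leftarrow1,\ldots,m$}{
$\Pi\leftarrow$ the law of $B$ independent bits with means $\mu_i(Z^1_{<i}),\ldots,\mu_i(Z^B_{<i})$\;
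$r\leftarrow\Pr\{V_i=1\mid V_{<i}\}$\;
\eIf{$0<r\le\Pi(\textnormal{some bit is }1)$}{
$\Pi^+\leftarrow\Pi$ conditioned on some bit being $1$\;
Draw $(Z_i^b)_{b\le B}$ from $\Pi^+$ if $V_i=1$, and from $(\Pi-r\Pi^+)/(1-r)$ if $V_i=0$\;
}{
Draw $(Z_i^b)_{b\le B}$ from $\Pi$\;
}
}
Independently for each $b$, draw $M_b$ from the law of $M$ given $Z=Z^b$\;
Serve each volunteer in the first $M_b$ that contains its link, and reject it if there is none\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:fading} and \ref{as:silence}, for every centralized scheduler there is a distribution over orderings such that the volunteer scheduler above has the following properties. Its rejection rate is at most $\eta$. Its mean airtime, and the mean energy of each device, are at most those of the centralized scheduler. Moreover,
\begin{equation}\label{eq:main}
p'(e)\ge\frac{p(e)}{40\lambda(J+1)}\qquad\text{for all }e\in E_\rho.
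\end{equation}
In particular, $\rho=\qmin/2$ gives $q_n'\ge q_n/\phi$ for every $n$, where
\[
\phi=\mathcal{O}\left(\log\frac2{\qmin}\cdot\log\frac2\eta\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The reason for a single logarithm is as follows. Each scale costs the same mean airtime, and there are $J+1$ scales. A link with small $\mu_i/\pi(e_i)$ can be served at many scales, while a link with large $\mu_i/\pi(e_i)$ is served poorly at all of them. The scheduler can only use current links, and this forces $\ln(\mu_i/\pi(e_i))$ to be at most one on average over the scheduled links. The gains therefore pay for the losses, and randomizing the ordering shares them among the links.

\begin{corollary}\label{cor:cost}
For every centralized scheduler there is a volunteer scheduler that meets the same average energy budgets and has $\mathcal{C}'=\mathcal{O}(\log(2NQ))\,\mathcal{C}$.
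\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} and use $\qmin\ge1/(NQ)$.
\end{proof}

Rejections can also be removed, so that every volunteer uploads as in \cite{perazzone}. Let $\tau_{\max}$ be the longest duration of a mode, take $\eta\le\min\{1/2,\tau_0/(N\tau_{\max})\}$, and serve each rejected volunteer alone. This adds at most $\tau_0$ to the mean airtime and at most $\eta\max_MP_n(M)$ to the mean energy of device $n$. The factor in Corollary~\ref{cor:cost} is then multiplied by $\mathcal{O}(\log(2/\eta))$.

\subsection{Rounds with a Deadline}
Algorithm~\ref{alg:main} occasionally runs many modes in one round. A deadline or a short coherence time may forbid this. We call a volunteer scheduler \emph{single-mode} if it runs at most one mode per round.

In this case we use a more informative beacon. The aggregator draws fictitious channel states, applies the centralized scheduler to them, and publishes the outcome for a small random set of devices. Each remaining device volunteers according to how likely its real link would be to appear in that fictitious schedule.

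\begin{theorem}\label{thm:deadline}
Let Assumptions \ref{as:fading} and \ref{as:silence} hold. Given a centralized scheduler, put $K=\sum_nq_n$ and $\ell=8+\ln(N/K)$. There is a single-mode volunteer scheduler whose mode has the same law as $M$ and for which
\begin{equation}\label{eq:deadline}
\sum_nq_n'=\Omega\left(\frac{\ln\ell}{\ell^2}\right)K.
\end{equation}
There is also such a scheduler with $q_n'\ge q_n/\phi$ for every $n$, where $\phi=\mathcal{O}(\log(2N/\qmin)\,\ell_*^2/\ln\ell_*)$ and $\ell_*=8+\ln(1/\qmin)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:deadline}.
\end{proof}

Since the law of the mode is unchanged, all deadlines and energy budgets are inherited. Suppose the network and the centralized scheduler are invariant under relabeling the devices. Adding a random relabeling to the beacon then turns \eqref{eq:deadline} into a guarantee for every device.

\section{Limits of Self-Selection}\label{sec:limits}
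We now show that the losses in Theorem~\ref{thm:main} (for $\eta=1/2$) and in \eqref{eq:deadline} have the right order. All energy costs in this section are zero. The lower bounds hold even if the aggregator is told every state once the devices have volunteered.

\subsection{Matching Lower Bounds}
\begin{theorem}\label{thm:lower}
For every integer $D\ge1$ there is a network with a centralized scheduler of airtime $1$ and $\qmin\ge2^{-D-1}$ such that the following holds. If a volunteer scheduler has mean airtime at most $1$ and $q_n'\ge q_n/\phi$ for all $n$, then $\phi\ge D/88$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:lowerdeadline}
For every sufficiently large power $N$ of $7$ there is a network of $N$ identical devices, with all modes of duration $1$, in which a centralized scheduler has $K=\Theta(\log^2N/\log\log N)$. Every single-mode volunteer scheduler in this network has $\sum_nq_n'\le43$.
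\end{theorem}
\begin{proof}
See Appendix~\ref{app:lowerdeadline}.
\end{proof}

In Theorem~\ref{thm:lowerdeadline} we have $\ell=\Theta(\log N)$, so it matches \eqref{eq:deadline}. Both networks are designed to be extremal. The next two examples are closer to practice.

\subsection{A Steerable Receive Beam}
Suppose each device lies in one of $N$ beam directions, chosen uniformly in every round. In one unit of time the aggregator can point its beam in one direction and receive all devices there on separate subbands. Let $\tau_0=1$.

\begin{proposition}
In this network there is a centralized scheduler with $Q\le N$ such that every volunteer scheduler has $\mathcal{C}'=\Omega(\log N/\log\log N)\,\mathcal{C}$.
\end{proposition}
\begin{proof}
Serving a fullest direction, with random tie-breaking, gives $K=\Theta(\log N/\log\log N)$ by the classical maximum-load estimate \cite{raab}. Thus $Q=N/K$ and $\mathcal{C}=2N/K$.

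Now let a volunteer scheduler have mean airtime $\bar\tau$, and put $K'=\sum_nq_n'$. By Markov's inequality, a volunteer shares its direction with eight or more other devices with probability at most $1/8$. Other volunteers are served at most eight per mode. By \eqref{eq:reject}, $K'\le8\bar\tau+2K'/8$, so $K'\le11\bar\tau$. Convexity gives $\mathcal{C}'\ge(N/K')\bar\tau\ge N/11$.
\end{proof}

\subsection{The Need for a Beacon}
Consider the slowest-device model, in which any set of devices forms a mode whose duration is their largest upload time. Let $N=R^2$ and $\tau_0=1$. There are $R$ slow devices with upload time $R$, and the others have upload time $1$.

\begin{proposition}
In this network a volunteer scheduler with a one-bit beacon has training cost at most $6$. Every volunteer scheduler with a constant beacon has training cost at least $\sqrt N/8$.
\end{proposition}
\begin{proof}
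Let the fast devices always upload, and let the beacon call all slow devices with probability $1/R$. Then $Q\le2$ and $\bar\tau\le2$.

With a constant beacon, the number $V$ of slow volunteers is a sum of independent indicators. If $\E V=s$, then $\E V^2\le s^2+s$. Let $\beta$ be the probability that some slow device is admitted. By \eqref{eq:reject} and Cauchy--Schwarz, $s/2\le\sqrt{(s^2+s)\beta}$. Hence $\bar\tau\ge R\beta\ge Rs/(4(s+1))$. By convexity, $N^{-1}\sum_n1/q_n'\ge\max\{1,R^2/(Ns)\}=\max\{1,1/s\}$. The product of the two bounds is at least $R/8$.
\end{proof}

\section{Conclusions and Future Works}
We determined the worst-case price of letting devices select themselves on a general multiple-access uplink. With a public beacon, it is logarithmic in the inverse of the smallest participation probability. Under a hard deadline, the price in total participation is the square of the logarithm divided by the iterated logarithm.

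These results describe what is achievable, and we have not optimized the constants. Unlike the TDMA algorithm of \cite{perazzone}, our policies are designed from the fading laws, and we do not claim that they can be computed efficiently in general. Learning them online for common physical layers is a natural next step. It also remains to find the exact per-device price under a deadline in asymmetric networks, and to treat convergence bounds that are sensitive to correlations among the selected devices.

\appendix

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{Preliminary inequalities.} If $Y$ is a sum of independent variables in $[0,1]$ and $s\ge0$, the Chernoff bounds give
\begin{align}
\Pr\{Y\le\E Y/2\}&\le\exp(-\E Y/8),\label{eq:chlow}\\
\Pr\{Y\ge2\E Y+s\}&\le\exp(-s).\label{eq:chup}
\end{align}
We use the convention $0\ln0=0$.

\begin{lemma}\label{lem:spread}
For every ordering and every $k\le m$,
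\[
\sum_{i\le k}\E\left[\mu_i\ln\frac{\mu_i}{\pi(e_i)}\right]\le\sum_{i\le k}p(e_i).
\]
\end{lemma}
\begin{proof}
Let $z$ be a value of $(Z_1,\ldots,Z_k)$ with positive probability. The links with $z_i=1$ belong to distinct devices, and $z$ can occur only if they are all current. By the chain rule and Assumption~\ref{as:fading},
\[
\prod_{i\le k}\mu_i^{z_i}(1-\mu_i)^{1-z_i}\le\prod_{i\le k}\pi(e_i)^{z_i}.
\]
Take logarithms and average over $z$, using $\E[Z_i\mid Z_{<i}]=\mu_i$. This gives
\[
\sum_{i\le k}\E\left[\mu_i\ln\frac{\mu_i}{\pi(e_i)}\right]\le\sum_{i\le k}\E\left[(1-\mu_i)\ln\frac1{1-\mu_i}\right].
\]
The $i$th term on the right is at most $\E\mu_i=p(e_i)$.
\end{proof}

\begin{lemma}\label{lem:gain}
There is a distribution over orderings under which, for every $e\in E_\rho$, the mean of $\sum_{j=0}^J2^{-j}u_j(e)$ is at least $p(e)/2$.
\end{lemma}
\begin{proof}
Fix an ordering and an index $i$, and put $U=3\pi(e_i)$ and $\psi(u)=\E\min(\mu_i/u,1)$. By \eqref{eq:u}, $u_j(e_i)$ is at least the Lebesgue measure of $\{u\in(0,U]:\psi(u)\ge2^{-j}\}$. For $y\in[0,1]$, the sum of $2^{-j}$ over those $j\ge0$ with $2^{-j}\le y$ is at least $y$. Therefore
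\[
\sum_{j\ge0}2^{-j}u_j(e_i)\ge\int_0^U\psi(u)\,du.
\]
For $y\ge0$ we also have
\[
\int_0^U\min(y/u,1)\,du\ge y\left(1+\ln\frac Uy\right).
\]
This is an equality for $y\le U$, and for $y>U$ it follows from $1+\ln(U/y)\le U/y$. Since $\ln3>1$, we obtain
\[
\sum_{j\ge0}2^{-j}u_j(e_i)\ge2p(e_i)-\E\left[\mu_i\ln\frac{\mu_i}{\pi(e_i)}\right].
\]
The terms with $j>J$ sum to at most $3\pi(e_i)2^{-J}\le p(e_i)/2$. By Lemma~\ref{lem:spread}, the numbers
\[
d(e_i)=\sum_{j=0}^J2^{-j}u_j(e_i)-\frac{p(e_i)}2
\]
thus satisfy $\sum_{i\le k}d(e_i)\ge0$ for all $k$.

Given any weights $a(e)\ge0$, order the links by nonincreasing weight. Summation by parts then gives $\sum_ea(e)d(e)\ge0$. In the finite zero-sum game between orderings and links with payoff $d(e)$, every mixture of links therefore has a reply with nonnegative payoff. The minimax theorem gives a mixture of orderings under which every $d(e)$ has nonnegative mean.
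\end{proof}

\begin{lemma}\label{lem:couple}
Fix an ordering and a scale $j$. In Algorithm~\ref{alg:main}, the modes $M_1,\ldots,M_B$ are independent copies of $M$. Given that $e_i$ is reported, it is rejected with probability at most $\eta$.
\end{lemma}
\begin{proof}
Write $u=u_j(e_i)\le3$, so that $\Pr\{V_i=1\}=u/10$. Devices report independently, each reports at most one link, and each reports with total probability at most $0.3$. Hence, at step $i$,
\begin{equation}\label{eq:r}
r\le\frac{u/10}{0.7}\le\frac u5<1.
\end{equation}
The test in the algorithm ensures that $\Pi-r\Pi^+$ is nonnegative, so every draw is well defined.

The draws before step $i$ use the reports only through $V_{<i}$. Thus $V_i=1$ has probability $r$ given $V_{<i}$ and all earlier draws. Averaging over $V_i$, the new bits have law $\Pi$ given this history, in either branch. By induction, $Z^1,\ldots,Z^B$ are independent copies of $Z$. This proves the first claim.

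Suppose $u>0$, since otherwise $e_i$ is never reported. The variables $\min(\mu_i(Z^b_{<i})/u,1)$ are independent over $b$. By \eqref{eq:u}, their sum has mean at least $B2^{-j}=\lambda\ge2$. Let $F$ be the event that the sum is less than $1$. By \eqref{eq:chlow}, $\Pr\{F\}\le\exp(-\lambda/8)\le\eta/2$.

Outside $F$ we have $\sum_b\mu_i(Z^b_{<i})\ge u$, and so
\[
\Pi(\text{some bit is }1)\ge1-\exp(-u)\ge u/5\ge r.
\]
A report of $e_i$ then leads to a draw from $\Pi^+$ and is admitted. The event $F$ is determined before step $i$, so \eqref{eq:r} gives
\[
\Pr\{V_i=1,\ F\}\le\frac u5\cdot\frac\eta2=\eta\Pr\{V_i=1\}.\qedhere
\]
\end{proof}

We now prove the theorem, drawing the ordering as in Lemma~\ref{lem:gain}. The rejection rate follows from Lemma~\ref{lem:couple}. The mean number of modes in a round is
\[
\sum_{j=0}^J\frac{\lambda2^j}{(J+1)\lambda2^j}=1.
\]
Given the beacon, each mode has the law of $M$. Assumption~\ref{as:silence} therefore gives the claims on airtime and energy.

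At scale $j$, link $e$ is admitted with probability at least $(1-\eta)u_j(e)/10\ge u_j(e)/20$. Averaging over the beacon,
\[
p'(e)\ge\frac{\E\sum_{j=0}^J2^{-j}u_j(e)}{20\lambda(J+1)}\ge\frac{p(e)}{40\lambda(J+1)}.
\]
Finally, take $\rho=\qmin/2$. The links of device $n$ outside $E_\rho$ contribute at most $\rho\le q_n/2$ to $q_n$. Hence $q_n'\ge q_n/(80\lambda(J+1))$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:deadline}}\label{app:deadline}
In the first three steps, $(h,M)$ is a fictitious run of the centralized scheduler. Let $A_n$ indicate that device $n$ is scheduled. Let $Y_n=h_n$ if $A_n=1$, and $Y_n=\bot$ otherwise. Entropy $H$ and mutual information $I$ are in nats. By concavity,
\[
\Gamma:=\sum_nH(A_n)\le\sum_nq_n\left(1+\ln\frac1{q_n}\right)\le K\ell.
\]
Set $t=(\ln\ell)/(16\ell)\le1/4$, $k=\lceil224\ell\rceil$, and $w=t/k$. Let $W_1,\ldots,W_k$ be random sets that contain each device with probability $w$, with all choices independent of each other and of $(h,M)$. Put $T_i=W_1\cup\cdots\cup W_i$.

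\textbf{Step 1: Little is revealed about other states.} For a fixed set $T$, independence of the states gives
\[
\sum_{n\notin T}I(h_n;Y_T)\le I(h_{T^c};h_T,A_T)\le\sum_{n\in T}H(A_n).
\]
Each device lies in $T_i$ with probability at most $t$. Averaging over $T=T_i$ yields
\begin{equation}\label{eq:leak}
\E\sum_{n\notin T_i}I(h_n;Y_{T_i})\le t\Gamma.
\end{equation}

\textbf{Step 2: Choosing the beacon.} Let
\[
\Psi_i=\sum_nI(Y_n;Y_{T_i\setminus\{n\}}\mid T_i),\qquad\Psi_0=0.
\]
The information that any variable carries about $Y_n$ is at most $H(A_n)$ plus the information it carries about $h_n$. The event $n\notin T_k$ has probability at least $1/2$ and is independent of $T_k\setminus\{n\}$. Thus \eqref{eq:leak} gives $\Psi_k\le\Gamma+2t\Gamma\le2\Gamma$. Fix $i<k$ with $\Psi_{i+1}-\Psi_i\le2\Gamma/k$. Write $T=T_i$ and $W=W_{i+1}$, and take the beacon $\theta=(T,Y_T)$.

\textbf{Step 3: Most links are good.} Let $U_n=Y_n$ if $n\in W$, and $U_n=*$ otherwise. For a link $e=(n,h)$ with $n\notin T$, define
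\begin{align*}
\mu(e)&=\Pr\{Y_n=h\mid\theta\},\\
\mu'(e)&=\Pr\{Y_n=h\mid\theta,U_{<n}\}.
\end{align*}
Sums over $e$ below run over such links with $\mu(e)>0$. Given $\theta$, call $e$ \emph{unstable} if $\Pr\{\mu'(e)<\mu(e)/2\mid\theta\}>1/2$, and \emph{crowded} if $\mu(e)>\ell\pi(e)$. Call it \emph{good} if it is neither.

Let $g(y)=y\ln y-y+1\ge0$. The relative entropy of a law $\alpha$ with respect to a law $\beta$ is $\sum\beta\,g(\alpha/\beta)$. Since $U_{<n}$ is a function of $(W,Y_{W\setminus\{n\}})$, the chain rule gives
\[
\E\sum_e\mu(e)\,g\!\left(\frac{\mu'(e)}{\mu(e)}\right)\le\Psi_{i+1}-\Psi_i\le\frac{2\Gamma}k.
\]
We have $g\ge1/7$ on $[0,1/2]$, so
\[
\E\sum_{e\text{ unstable}}\mu(e)\le28\Gamma/k\le K/8.
\]
For a crowded link, $\Pr\{h_n=h\mid\theta\}\ge\mu(e)>\ell\pi(e)$. Also $g(y)\ge y(\ln\ell)/2$ for $y\ge\ell\ge8$. Hence \eqref{eq:leak} gives
\[
\E\sum_{e\text{ crowded}}\mu(e)\le\frac{2t\Gamma}{\ln\ell}\le K/8.
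\]
Since $\E\sum_e\mu(e)\ge(1-t)K\ge3K/4$, we conclude that
\begin{equation}\label{eq:good}
\E\sum_{e\text{ good}}\mu(e)\ge K/2.
\end{equation}

\textbf{Step 4: The scheduler.} A real device whose current link $e$ is good volunteers with probability $w\mu(e)/(2\pi(e))\le w\ell/2\le1$. Other devices stay silent. Given $\theta$, a good link $e$ is thus reported with probability $w\mu(e)/2$.

The aggregator generates $U_1,\ldots,U_N$ in order. If device $n$ reported $e=(n,h)$ and $\mu'(e)\ge\mu(e)/2$, it admits $n$ and sets $U_n=h$. Given $\theta$, this report is independent of $U_{<n}$. The rule therefore assigns $U_n=h$ with conditional probability at most $w\mu'(e)$, which is the probability of $U_n=h$ given $(\theta,U_{<n})$ in Step~3. In all other cases, the aggregator draws $U_n$ from the normalized remainder of that conditional law. Consequently $(\theta,U)$ has the same law as in Step~3.

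The aggregator then draws a mode from the law of $M$ given $(\theta,U)$. This mode has the law of $M$ and contains every admitted link. Good links are not unstable, so each volunteer is admitted with probability at least $1/2$. By \eqref{eq:good}, $\sum_nq_n'\ge wK/8$, which proves \eqref{eq:deadline}.

\textbf{Step 5: A guarantee for every device.} Take weights $a_n\ge0$ with maximum $1$, so that $\sum_na_nq_n\ge\qmin$. Devices with $a_n<\qmin/(2N)$ carry at most half of this sum. The others fall into $\mathcal{O}(\log(2N/\qmin))$ classes, within each of which the weights differ by a factor of at most $2$. Apply Steps 1--4 to the class with the largest share, keeping all other devices silent. The value of $\ell$ for this class is at most $\ell_*$. The resulting scheduler has $\sum_na_nq_n'\ge\sum_na_nq_n/\phi$, with $\phi$ as stated. There are finitely many subsets of devices, so the minimax theorem gives a mixture of these schedulers with $q_n'\ge q_n/\phi$ for all $n$. The beacon selects the component. \hfill$\square$

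\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\textbf{The network.} There are levels $j=1,\ldots,D$ and a set of $\Lambda=2^{2D+1}D^3$ labels. Level $j$ has $k_j$ ports, and each of its ports has $2^j$ devices. A \emph{key} of level $j$ assigns a label to every port of the lower levels. Let $\mathcal{X}_j$ be the set of these keys, so $|\mathcal{X}_1|=1$. Define recursively
\[
k_j=\bigl\lceil D\ln\bigl(2^{D+1}D\,|\mathcal{X}_j|\bigr)\bigr\rceil.
\]
The state of a level-$j$ device consists of a uniform label and an independent list. The list contains each key of $\mathcal{X}_j$ independently with probability $2^{-j}$.

Every mode has duration $1$ and comes with a labeling $y$ of all ports. Let $y_{<j}\in\mathcal{X}_j$ be its restriction to the levels below $j$. The mode contains at most one link per port. A link of level $j$ is allowed if its label agrees with $y$ at its port and its list contains $y_{<j}$.

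\textbf{The centralized scheduler.} Build $y$ level by level. At each port of level $j$, choose uniformly among the devices whose list contains $y_{<j}$, and copy the chosen device's label. If there is no such device, use a fixed label. The port is served with probability $1-(1-2^{-j})^{2^j}\ge1/2$. Thus $q_n\ge2^{-j-1}$ at level $j$.

\textbf{Favored keys.} Consider a volunteer scheduler and fix the beacon. Give each level-$j$ device the score $1/k_j$, and let $A$ be the total score of the admitted devices. Level $j$ has total score $2^j$, so $A\le2^{D+1}$.

Let $v_j$ be the expected fraction of level-$j$ devices that volunteer. For $z\in\mathcal{X}_j$, let $C_j(z)$ count the level-$j$ volunteers whose list contains $z$, and put $c_j(z)=\E C_j(z)/k_j$. Let $\varphi\in[0,1]$ be the probability of volunteering as a function of the list, averaged over labels and level-$j$ devices. Then
\[
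c_j(z)-v_j=2^j\,\E[\varphi\,\xi_z],\qquad\xi_z=\mathbf{1}\{z\in\text{list}\}-2^{-j}.
\]
The $\xi_z$ are orthogonal and have second moments at most $2^{-j}$. Bessel's inequality gives $\sum_z(c_j(z)-v_j)^2\le2^j$. Call $z$ \emph{favored} if $c_j(z)>v_j+1/D$. Each level has at most $2^DD^2$ favored keys, and they depend only on the beacon.

Call a device \emph{lucky} if its label agrees, at its port, with a favored key of a higher level. This has probability at most $2^DD^3/\Lambda$. The expected total score of the lucky devices is therefore at most $1$.

By \eqref{eq:chup} and the choice of $k_j$, with probability at least $1-2^{-D-1}$,
\begin{equation}\label{eq:uniform}
C_j(z)/k_j\le2c_j(z)+1/D\quad\text{for all }j\text{ and }z.
\end{equation}
Failure of \eqref{eq:uniform} contributes at most $1$ to $\E A$.

\textbf{Counting.} Suppose \eqref{eq:uniform} holds and $B$ modes are run. The levels with $2^j<8B$ have total score at most $16B$.

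For the remaining levels, consider one mode with labeling $y$. Let $j^*$ be the highest level at which $y_{<j}$ is favored, or $0$ if there is none. Below $j^*$ the mode serves only lucky devices. At $j^*$ it serves a score of at most $1$. At each level $j>j^*$ it serves a score of at most $2v_j+3/D$, by \eqref{eq:uniform}. We sum over the $B$ modes and use $2B\le2^j/4$ on the remaining levels. Averaging over all randomness, including the beacon, gives
\[
\E A\le20\,\E B+2+\frac14\,\E\sum_j2^jv_j.
\]
The last expectation is the mean score of the volunteers, which is at most $2\E A$ by \eqref{eq:reject}. Since $\E B\le1$, we get $\E A\le44$. On the other hand, $q_n'\ge q_n/\phi$ for all $n$ implies $\E A\ge D/(2\phi)$. Hence $\phi\ge D/88$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lowerdeadline}}\label{app:lowerdeadline}
Let $N=7^r$. States are uniform in $\mathbb{F}_7^{2r}$, which carries a nondegenerate alternating form $\langle\cdot,\cdot\rangle$. A set of links of distinct devices is a mode if its states are pairwise orthogonal.

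\textbf{Volunteer schedulers.} Fix the beacon. Let $\nu(a)$ be the expected number of volunteers in state $a$, and put $s=\sum_a\nu(a)$. Then $\nu(a)\le N7^{-2r}=7^{-r}$.

Let $\omega$ be a primitive seventh root of unity. For $c\in\mathbb{F}_7\setminus\{0\}$, the matrix $(\omega^{c\langle a,b\rangle})_{a,b}$ is $7^r$ times a unitary matrix. Since devices volunteer independently, the expected number of ordered pairs of distinct volunteers with orthogonal states is at most
\[
\frac17\sum_{c\in\mathbb{F}_7}\sum_{a,b}\nu(a)\nu(b)\omega^{c\langle a,b\rangle}\le\frac{s^2}7+7^r\|\nu\|_2^2\le\frac{s^2}7+s.
\]
If $A$ devices are admitted, there are at least $A(A-1)$ such pairs. By Jensen's inequality and $\sqrt s\le s/20+5$,
\[
\E[A\mid\theta]\le1+s/\sqrt7+\sqrt s\le0.43\,s+6.
\]
By \eqref{eq:reject}, $\E s\le2\E A$. It follows that $\E A\le6/0.14\le43$.

\textbf{The centralized scheduler.} Let $k=\lfloor r^2/(20\ln r)\rfloor$. We show that, for large $r$, some $k$ devices have pairwise orthogonal states with probability at least $1/3$. Serving a uniformly chosen such set, and nobody if there is none, then gives $k/3\le K\le k$.

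A Lagrangian is an $r$-dimensional subspace on which the form vanishes. Let $X$ count the pairs consisting of a Lagrangian and a set of $k$ devices whose states all lie in it. Let $d$ be the dimension of the intersection of two independent uniform Lagrangians. Independently, let $o$ be the size of the intersection of two independent uniform $k$-sets of devices. A state lies in a given Lagrangian with probability $1/N$, and in both with probability $7^d/N^2$. Hence
\[
\E X^2/(\E X)^2=\E\,7^{d\,o}.
\]
Since $\Pr\{o=j\}\le(k^2/N)^j/j!$, we have
\begin{equation}\label{eq:second}
\E[7^{d\,o}\mid d]\le\sum_{j=0}^k\frac{(k^27^{d-r})^j}{j!}.
\end{equation}
For large $r$, this is at most $2$ when $d<r/2$. It is always at most $3k^{2k}\le3\exp(r^2/5)$.

It remains to bound the tail of $d$. For $i\le r$, the number of ordered $i$-tuples of linearly independent, pairwise orthogonal vectors is
\[
\prod_{a=0}^{i-1}(7^{2r-a}-7^a)\ge0.9\cdot7^{2ri-i(i-1)/2}.
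\]
By Witt's theorem the symplectic group acts transitively on these tuples, and a Lagrangian contains at most $7^{ri}$ of them. The expected number lying in both random Lagrangians is therefore at most $7^{i(i-1)/2}/0.9$. If $d\ge i$, this number is at least $\prod_{a<i}(7^i-7^a)\ge0.8\cdot7^{i^2}$. Markov's inequality gives $\Pr\{d\ge i\}\le2\cdot7^{-i^2/2}$.

Taking $i=\lceil r/2\rceil$ and using \eqref{eq:second},
\[
\E X^2/(\E X)^2\le2+6\exp(r^2/5)\,7^{-r^2/8}.
\]
Since $(\ln7)/8>1/5$, this is at most $3$ for large $r$. Cauchy--Schwarz then gives $\Pr\{X>0\}\ge1/3$. \hfill$\square$

\end{document}
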